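\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\zz}{^{\top}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Multipliers Correction in Krylov Subspaces for Optimization over the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multipliers correction methods of Wang, Gao and Liu find an $\epsilon$-stationary point on the Stiefel manifold in $O(\epsilon^{-2})$ iterations, provided that the proximal parameter exceeds a bound on the Hessian of the whole objective. We carry out the correction in a randomized block Krylov subspace with a graded penalty. Any summand of the form $\phi(X\zz AX,G\zz X)$, however nonconvex, then drops out of both the condition on the parameter and the constant in the rate. If the objective consists of this summand alone, as in both testing problems of Wang, Gao and Liu, the number of products with $A$ falls from $O(\epsilon^{-2})$ to $\widetilde O(\epsilon^{-1/2})$. This holds for any number of columns, needs no spectral gap, and requires no subproblem to be solved globally. A lower bound for all randomized algorithms matches it up to a logarithmic factor.
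\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
\min_{X\in\R^{n\times p}}\ f(X)\qquad\mathrm{s.\,t.}\quad X\zz X=I_p,
\end{equation}
where $p\le n$ and $f$ is continuously differentiable. Its feasible set is the Stiefel manifold $\St$. A feasible point is first-order stationary exactly when
\[
c(X):=\nabla f(X)-X\nabla f(X)\zz X
\]
vanishes, and it is $\epsilon$-stationary when $\fn{c(X)}\le\epsilon$. We write $\underline f$ for the optimal value and $\Delta=f(X^{(0)})-\underline f$ for the initial gap.

Eigenvalue computations, Procrustes problems and electronic structure models all lead to \eqref{eq:P}; see \cite{AMS}. In each of them the objective involves one large symmetric matrix, and multiplying by that matrix is a main cost.

\subsection{Existing works}

Gao, Liu, Chen and Yuan \cite{GLCY} alternate a function value reduction step with a rotation that symmetrizes the multipliers $X\zz\nabla f(X)$. Wang, Gao and Liu \cite{WGL} extended this scheme to general objectives. Their rotation minimizes a linear model with a proximal parameter $\gamma$ in the range of the current point.

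Their main result \cite[Theorem 3.5]{WGL} assumes that $\|\nabla^2f\|_2\le\rho$ on a ball containing $\St$, that $\gamma>\rho$, and that each reduction step gains at least $c_1\fn{(I_n-XX\zz)\nabla f(X)}^2$. It states that every accumulation point is stationary and that
\begin{equation}\label{eq:old}
\min_{1\le k\le K}\fn{c(X^{(k)})}\le\sqrt{\frac{c_2\Delta}{K}},\qquad c_2=\frac1{c_1}+\frac{8(\gamma+\rho)^2}{\gamma-\rho}.
\end{equation}

For black-box methods there is little room below $\epsilon^{-2}$. In Euclidean space this order is optimal under a Lipschitz gradient \cite{CDHS20}. Lipschitz second or third derivatives allow $\widetilde O(\epsilon^{-7/4})$ or $\widetilde O(\epsilon^{-5/3})$ gradients \cite{CDHS17}, and Criscitiello and Boumal \cite{CB} obtained the former bound on manifolds. Recent Euclidean lower bounds show that, in high dimension, no finite order of smoothness lowers the exponent below $5/3$ \cite{Zhou,ZSS}.

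Krylov subspaces do better on special quadratics. Gap-free bounds are known for eigenvalue problems \cite{KW,MM}. For the trust-region problem, which corresponds to $p=1$, Carmon and Duchi \cite{CD} proved an optimality gap $O(t^{-2}\log^2n)$ after $t$ steps of a randomized version of the Lanczos method in \cite{GLRT}. These analyses rest on a spectral description of the global minimizer, which is not available once $p>1$ and a linear term is present. For that case, Feng and Wu \cite{FW} studied a block Lanczos method, with estimates that depend on the conditioning at a solution. Chen, Cheng and Holtz \cite{CCH} studied subspace methods whose limit points obey an eigenvalue inequality for the multipliers. The works \cite{CD,FW,CCH} are the closest to ours. We know of no gap-free and nearly dimension-free bound for that case which goes below the black-box exponents.

\subsection{Motivation and contribution}

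The constant $\rho$ enters the result of \cite{WGL} twice: it restricts $\gamma$, and it forces $c_2\ge64\rho$. We show that only a part of the objective has to be charged in these two places.

\begin{assumption}\label{as}
The objective splits as
\[
f(X)=h(X)+g(X),\qquad h(X)=\phi(X\zz AX,\,G\zz X),
\]
where $A\in\mathbb S^n$, $G\in\R^{n\times p}$, and $\phi:\mathbb S^p\times\R^{p\times p}\to\R$ has a locally Lipschitz gradient. The gradient of $g$ is $\rho_g$-Lipschitz on $\{X:\|X\|_2\le1\}$. With $B(X):=2\nabla_1\phi(X\zz AX,G\zz X)\in\mathbb S^p$, the number $L_h$ satisfies $\|A\|_2\|B(X)\|_2\le L_h$ on $\St$.
\end{assumption}

Every objective admitted in \cite{WGL} satisfies this assumption with $h=0$ and $\rho_g=\rho$. At the other extreme, both testing problems of \cite{WGL} are instances of
\begin{equation}\label{eq:test}
f(X)=\tfrac12\tr(X\zz AXD)+\tr(G\zz X),\qquad D\in\mathbb S^p,
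\end{equation}
where $g=0$ and $L_h=\|A\|_2\|D\|_2=\rho$. Electronic structure energies lie in between, with the quadratic terms in $h$ and the others in $g$. As in gradient sliding \cite{Lan}, we access the two parts separately and count their costs separately.

Our results are as follows.
\begin{itemize}
\item Theorem \ref{thm:main} gives the conclusions of \cite[Theorem 3.5]{WGL} for every $\gamma>\rho_g$, with $c_2$ replaced by $648\gamma^2/(\gamma-\rho_g)$. It also bounds the residual of every iterate by $36\gamma\sqrt p$. An iteration costs one gradient of $g$ and $\widetilde O(1+\sqrt{L_h/\gamma})$ products with $A$.
\item Corollary \ref{cor} turns this into the counts in Table \ref{tab}. When $g=0$, the exponent drops from $2$ to $1/2$.
\item Theorem \ref{thm:global} shows that the first subspace already contains a point within $41\gamma p$ of the global minimum value.
\item Section \ref{sec:lower} shows that the method of \cite{WGL} can need order $\epsilon^{-2}$ iterations on \eqref{eq:test}, and that every randomized algorithm needs order $p^{1/4}\sqrt{L_h/\epsilon}$ products.
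\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & gradients of $g$ & products with $A$\\
\midrule
Bound \eqref{eq:old}, at best & $\rho\Delta\epsilon^{-2}$ & $\rho\Delta\epsilon^{-2}$\\
This paper, $\rho_g\le L_h$ & $\rho_g\Delta\epsilon^{-2}$ & $\sqrt{L_h\rho_g}\,\Delta\epsilon^{-2}+p^{1/4}\sqrt{L_h/\epsilon}$\\
This paper, $g=0$ & -- & $p^{1/4}\sqrt{L_h/\epsilon}$\\
Lower bound, $g=0$ & -- & $p^{1/4}\sqrt{L_h/\epsilon}$\\
\bottomrule
\end{tabular}
\caption{Cost of an $\epsilon$-stationary point, up to constants and one logarithm.}\label{tab}
\end{table}

For $h=0$ we recover the order of \eqref{eq:old} and do not lower its exponent. Our method also performs $O(\epsilon^{-2})$ elementary steps on a compressed problem. These steps use neither $A$ nor $g$, and their size depends on $n$ only through a logarithm.

\subsection{Notation}

The symmetric $n\times n$ matrices form the set $\mathbb S^n$, and $\mathrm{sym}(Y)=(Y+Y\zz)/2$. We use $\ip{Y}{Z}=\tr(Y\zz Z)$, the Frobenius norm $\fn{\cdot}$ and the spectral norm $\|\cdot\|_2$. Lipschitz constants refer to the Frobenius norm. A \emph{product with $A$} is the multiplication of $A$ by one $n\times p$ matrix. The symbol $\widetilde O$ hides logarithmic factors. Arithmetic is exact.

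\subsection{Organization}

Section \ref{sec:method} describes the method and Section \ref{sec:conv} analyzes it. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes.

\section{Krylov multipliers correction method}\label{sec:method}

Fix $\gamma>\rho_g$, a tolerance $\epsilon\ge0$ and a failure probability $\delta\in(0,1)$. Put
\begin{equation}\label{eq:par}
L=\max\{L_h,\gamma\},\qquad\theta=\frac{\gamma}{16L},\qquad
\ell=1+\Big\lceil\frac{3}{\sqrt\theta}\log\frac{n}{\theta\delta}\Big\rceil .
\end{equation}
The only random object is a matrix $\Omega\in\R^{n\times(3p+1)}$ with independent standard Gaussian entries, drawn once.

\subsection{Function value reduction step}

Given $X^{(k)}$, we accept any $\bar X^{(k)}\in\St$ with
\begin{equation}\label{eq:red}
f(\bar X^{(k)})\le f(X^{(k)}).
\end{equation}
The three reduction steps used in \cite{GLCY,WGL} qualify. So does $\bar X^{(k)}=X^{(k)}$, which is the choice behind our operation counts.

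\subsection{Krylov correction step}

Write $\bar X=\bar X^{(k)}$ and $\Theta=[\bar X,\nabla g(\bar X),G,\Omega]$. Define
\[
\cK_0=\{0\},\qquad \cK_j=\mathrm{range}[\Theta,A\Theta,\dots,A^{j-1}\Theta]\quad(1\le j\le2\ell),\qquad\cK_{2\ell+1}=\R^n.
\]
Let $P_j$ be the orthogonal projector onto $\cK_j$ and let $\Pi_j=P_j-P_{j-1}$. We call $X_j:=\Pi_jX$ the $j$-th block of $X$. Since $A$ is symmetric and $A\cK_j\subset\cK_{j+1}$,
\begin{equation}\label{eq:tri}
\Pi_iA\Pi_j=0\qquad\text{whenever }|i-j|\ge2 .
\end{equation}

If $X=P_{2\ell}X$, then $\nabla h(X)$ can leave $\cK_{2\ell}$ only through the block $X_{2\ell}$. We keep that block small by a penalty that grows slowly with the block index. Set
\begin{equation}\label{eq:ramp}
s_1=\dots=s_\ell=0,\qquad s_{j+1}=\min\Big\{\sqrt L,\ s_j+\frac{\gamma+s_j^2}{2\sqrt L}\Big\}\quad(j\ge\ell),
\end{equation}
and $W=\sum_{j=1}^{2\ell+1}s_j^2\Pi_j$.

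The sequence reaches $\sqrt\gamma$ within $3\sqrt{L/\gamma}$ steps after the index $\ell$. It passes from a level $\sigma\le\sqrt L$ to $\min\{2\sigma,\sqrt L\}$ within $3\sqrt L/\sigma$ steps. Hence it reaches $\sqrt L$ within $9\sqrt{L/\gamma}\le\ell$ steps, and
\begin{equation}\label{eq:top}
s_{2\ell}^2=s_{2\ell+1}^2=L .
\end{equation}

The model keeps $h$ and linearizes only $g$:
\[
F(X)=h(X)+g(\bar X)+\ip{\nabla g(\bar X)}{X-\bar X}+\frac\gamma2\fn{X-\bar X}^2+\frac12\ip{X}{WX}.
\]
The correction subproblem is
\begin{equation}\label{eq:sub}
\min\{F(X):\ X\in\St,\ X=P_{2\ell}X\}.
\end{equation}
It need not be solved exactly. With $\Lambda=\mathrm{sym}(X\zz\nabla F(X))$, we accept any feasible point of \eqref{eq:sub} that satisfies
\begin{align}
&F(X)\le F(\bar X),\label{eq:C1}\\
&\fn{P_{2\ell}\nabla F(X)-X\Lambda}\le\max\{\gamma\fn{X-\bar X},\ \epsilon/18\},\label{eq:C2}\\
&\Lambda\preceq(u\zz Au)B(X)+\tfrac54\gamma I_p\quad\text{for all unit }u\in\cK_\ell\text{ with }u\zz[X,AX,G]=0.\label{eq:C3}
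\end{align}
Thus the multipliers are made nearly symmetric and are also bounded from above. Condition \eqref{eq:C3} is affine in $u\zz Au$, so only the two extreme values of this quotient have to be tested.

\subsection{Complete algorithmic framework}

\begin{algorithm}[ht]
\caption{Krylov multipliers correction method.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\gamma>\rho_g$, $\epsilon\ge0$, $\delta\in(0,1)$ and $X^{(0)}\in\St$. Draw $\Omega$ and set $k=0$.
\WHILE{$\fn{c(X^{(k)})}>\epsilon$}
\STATE Choose $\bar X^{(k)}\in\St$ satisfying \eqref{eq:red}.
\STATE Let $X^{(k+1)}$ be a feasible point of \eqref{eq:sub} satisfying \eqref{eq:C1}--\eqref{eq:C3}.
\STATE Increase $k$ by one.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The block Lanczos process gives an orthonormal basis $V\in\R^{n\times N}$ of $\cK_{2\ell}$ adapted to the blocks, together with $V\zz AV$. Here $N\le2\ell(6p+1)$, and the cost is at most $14\ell$ products with $A$ and $O(\ell np^2)$ further operations. After the substitution $X=VY$, problem \eqref{eq:sub} is posed on $\mathcal S_{N,p}$. Both the problem and the three tests then involve only $\phi$, $V\zz AV$ and $V\zz\Theta$.

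\section{Convergence analysis}\label{sec:conv}

Assumption \ref{as} and $\gamma>\rho_g$ are in force throughout this section. We start with the decrease obtained in a correction step.

\begin{lemma}\label{le:desc}
Let $d_k=\fn{X^{(k+1)}-\bar X^{(k)}}$. Then
\[
f(X^{(k)})-f(X^{(k+1)})\ge\tfrac12(\gamma-\rho_g)\,d_k^2 .
\]
\end{lemma}

\begin{proof}
Since $\nabla g$ is $\rho_g$-Lipschitz and $W\succeq0$,
\begin{equation}\label{eq:major}
F(X)\ge f(X)+\tfrac12(\gamma-\rho_g)\fn{X-\bar X}^2\qquad(X\in\St).
\end{equation}
Also $W\bar X=0$, so $F(\bar X)=f(\bar X)$. Now use \eqref{eq:C1} and \eqref{eq:red}.
\end{proof}

Next we show that local descent finds an acceptable point. Let $X\in\St$, let $u$ be as in \eqref{eq:C3}, and let $v\in\R^p$ be a unit vector. For $s\in[0,1]$ put $R_s=I_p-svv\zz$ and
\[
X^\pm(s)=XR_s\pm\sqrt{2s-s^2}\,uv\zz\in\St,\qquad\psi(s)=\tfrac12\big(F(X^+(s))+F(X^-(s))\big).
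\]
The conditions on $u$ give
\[
h(X^\pm(s))=\phi\big(R_sX\zz AXR_s+(2s-s^2)(u\zz Au)vv\zz,\ G\zz XR_s\big).
\]
The function $F-h$ is quadratic and $Wu=0$. Its mean over the two signs is therefore $(F-h)(XR_s)+\frac\gamma2(2s-s^2)$. Hence $\psi$ has a Lipschitz derivative, and
\begin{equation}\label{eq:psi}
\psi'(0)=v\zz\big((u\zz Au)B(X)+\gamma I_p-\Lambda\big)v .
\end{equation}

Let $\widehat L\ge\gamma$ bound three quantities: the Lipschitz constants of all these functions $\psi'$, the Lipschitz constant of $\nabla F$ on $\{\|X\|_2\le1\}$, and $\|\nabla F\|_2$ on $\St$. It can be chosen in terms of $\phi$, $p$, $L$, $\|A\|_2$, $\|G\|_2$ and $\max_{\St}\|\nabla g\|_2$ alone. For \eqref{eq:test} one may take $\widehat L=O(L+\|G\|_2)$.

\begin{lemma}\label{le:inner}
Starting from $\bar X$, a finite number of projected gradient steps and moves $X\mapsto X^\pm(s)$ on \eqref{eq:sub} produces a point satisfying \eqref{eq:C1}--\eqref{eq:C3}. If $\epsilon>0$, the total number of these steps in a run of Algorithm \ref{alg} is $O(\widehat L\Delta(\epsilon^{-2}+\gamma^{-2}))$.
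\end{lemma}

\begin{proof}
Suppose that \eqref{eq:C2} fails at $X=VY$, and let $E=P_{2\ell}\nabla F(X)-X\Lambda$. Take a polar decomposition
\[
2\widehat LY-V\zz\nabla F(X)=Y^+S,\qquad Y^+\in\mathcal S_{N,p},\quad 0\preceq S\preceq3\widehat LI_p .
\]
The point $Y^+$ minimizes $\ip{V\zz\nabla F(X)}{Z-Y}+\widehat L\fn{Z-Y}^2$ over $Z\in\mathcal S_{N,p}$. So moving to $VY^+$ decreases $F$ by at least $\frac12\widehat L\fn{Y^+-Y}^2$. Moreover,
\[
V\zz\nabla F(X)=Y(2\widehat LI_p-S)-(Y^+-Y)S .
\]
Since $\Lambda$ minimizes $\fn{V\zz\nabla F(X)-Y\Lambda'}$ over $\Lambda'\in\mathbb S^p$, we get $\fn{E}\le3\widehat L\fn{Y^+-Y}$. The decrease is thus at least $\fn{E}^2/(18\widehat L)$.

Suppose that \eqref{eq:C3} fails. By \eqref{eq:psi}, some pair $u,v$ has $\psi'(0)<-\gamma/4$. For $s=\gamma/(4\widehat L)$, one of the points $X^\pm(s)$ decreases $F$ by at least $\gamma^2/(32\widehat L)$. Both points are feasible for \eqref{eq:sub}.

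The first step makes $F$ strictly smaller than $F(\bar X)$, so all later points keep a fixed positive distance from $\bar X$. Each later step then gains a fixed amount, and the process stops. If $\epsilon>0$, every step gains at least $\min\{\epsilon^2/18^3,\gamma^2/32\}/\widehat L$. By \eqref{eq:major}, the gain in iteration $k$ is at most $f(X^{(k)})-f(X^{(k+1)})$, and these numbers sum to at most $\Delta$.
\end{proof}

Condition \eqref{eq:C3} tests only vectors inside $\cK_\ell$. The next lemma transfers it to all vectors orthogonal to $\cK_\ell$. Its proof is the Chebyshev filtering argument of \cite{KW,MM}.

\begin{lemma}\label{le:rand}
With probability at least $1-\delta$, the matrix $\Omega$ has the following property. Let $\cK$ be any subspace containing the columns of $\Omega,A\Omega,\dots,A^{\ell-1}\Omega$. For every unit vector $z\perp\cK$ and every $Y\in\R^{n\times3p}$, there is a unit vector $u\in\cK$ with
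\[
u\zz Y=0,\qquad|u\zz Au-z\zz Az|\le4\theta\|A\|_2 .
\]
\end{lemma}

\begin{proof}
Let $r=3p+1$. Almost surely $\Omega$ has full rank, which settles the cases $n\le r$ and $A=0$. So let $n>r$ and $\|A\|_2=1$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, and let $U\in\R^{n\times r}$ hold orthonormal eigenvectors for the first $r$ of them.

The matrix $U\zz\Omega$ is square and standard Gaussian. The norm of the $i$-th row of its inverse is the reciprocal of the distance from its $i$-th column to the span of the others. This distance is distributed as the modulus of a standard normal variable. Hence $\|(U\zz\Omega)^{-1}\|_2\le4r^{3/2}/\delta$ except with probability $\delta/4$, and the same holds with $-A$ in place of $A$. By Markov's inequality, $\fn{\Omega}^2\le2nr/\delta$ except with probability $\delta/2$. Outside these three events, $\Psi=\Omega(U\zz\Omega)^{-1}$ satisfies
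\[
U\zz\Psi=I_r,\qquad\|\Psi\|_2\le6(n/\delta)^{5/2}.
\]

Let $q(t)=T_{\ell-1}(1+t)$, where $T_{\ell-1}$ is the Chebyshev polynomial. Then $|q|\le1$ on $[-2,0]$, and $q$ increases on $[0,\infty)$. As $\theta\le1/16$, \eqref{eq:par} gives
\[
q(\theta)\ge\tfrac12e^{(\ell-1)\sqrt\theta}\ge\tfrac12\big(n/(\theta\delta)\big)^3\ge\|\Psi\|_2/\theta .
\]

For $a\in\R^r$, put $a_i'=a_i/q(\lambda_i-\lambda_r+\theta)$ and $y=q(A-(\lambda_r-\theta)I_n)\Psi a'\in\cK$. Then $U\zz y=a$. The component of $y$ belonging to eigenvalues below $\lambda_r-\theta$ has norm at most $\|\Psi a'\|_2\le\theta\|a\|_2\le\theta\|y\|_2$. Therefore
\[
y\zz Ay\ge(\lambda_r-\theta-2\theta^2)\|y\|_2^2\ge(\lambda_r-2\theta)\|y\|_2^2 .
\]
These vectors $y$ form a subspace of dimension $r>3p$. It contains a unit vector $u_+$ with $u_+\zz Y=0$.

Now let $z_+=Ua$ be the component of $z$ belonging to eigenvalues above $\lambda_r+\theta$. Put $a_i'=a_i/q(\lambda_i-\lambda_r)$ and $y=q(A-\lambda_rI_n)\Psi a'\in\cK$. Again $U\zz y=a$, and $\|y-z_+\|_2\le\|\Psi a'\|_2\le\theta\|z_+\|_2$. From $0=z\zz y=\|z_+\|_2^2+z\zz(y-z_+)$ we obtain $\|z_+\|_2\le\theta$. Hence
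\[
z\zz Az\le\lambda_r+2\theta\le u_+\zz Au_++4\theta .
\]
The same argument for $-A$ yields a unit vector $u_-\in\cK$ with $u_-\zz Y=0$ and $z\zz Az\ge u_-\zz Au_--4\theta$. The Rayleigh quotients of $A$ on $\{u\in\cK:u\zz Y=0\}$ form an interval, so one of them lies within $4\theta$ of $z\zz Az$.
\end{proof}

We call $\Omega$ \emph{good} if it has this property. Goodness does not depend on the iterates.

We now bound the force $WX$ exerted by the penalty. For later use we include the variants
\[
W_t=\sum_{j=1}^{2\ell}\min\{s_j^2,t\}\Pi_j+t\,\Pi_{2\ell+1}\qquad(t>0),
\]
so that $W_L=W$. The proof adapts two tools from the theory of Schr\"odinger operators: the IMS localization formula \cite{CFKS}, and the idea of bounding a slowly varying potential term by the whole operator \cite{EG}.

\begin{lemma}\label{le:key}
Let $\Omega$ be good, and let $X\in\St$ and $\Lambda\in\mathbb S^p$ satisfy \eqref{eq:C3}. Put $B=B(X)$ and $\cH(Z)=AZB+Z(\gamma I_p-\Lambda)$. Then
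\begin{equation}\label{eq:pos}
\ip{Z}{\cH(Z)}\ge-\tfrac\gamma2\fn{Z}^2\qquad\text{whenever }P_\ell Z=0 .
\end{equation}
Moreover, let $0<t\le L$ and $e\ge0$. If $\ip{W_tX}{\cH(X)+W_tX}\le e\fn{W_tX}$, then
\[
\fn{W_tX}\le3\max\{e,\ \gamma\fn{(I_n-P_1)X}\}.
\]
\end{lemma}

\begin{proof}
Let $z\perp\cK_\ell$ be a unit vector. Lemma \ref{le:rand} with $Y=[X,AX,G]$, together with \eqref{eq:C3}, gives
\[
(z\zz Az)B+\gamma I_p-\Lambda\succeq-(\gamma/4+4\theta L)I_p=-\tfrac\gamma2I_p .
\]
Choose an orthonormal basis $\{z_i\}$ of $\cK_\ell^\perp$ with $z_i\zz Az_j=0$ for $i\ne j$. For $Z=\sum_iz_iy_i\zz$ we have
\[
\ip{Z}{\cH(Z)}=\sum_iy_i\zz\big((z_i\zz Az_i)B+\gamma I_p-\Lambda\big)y_i,
\]
and \eqref{eq:pos} follows.

Let $\sigma_j=\min\{s_j,\sqrt t\}$ and $S=\sum_j\sigma_j\Pi_j$, so that $S^2=W_t$. By \eqref{eq:ramp},
\[
0\le\sigma_{j+1}-\sigma_j\le(\gamma+\sigma_j^2)/(2\sqrt L).
\]
Write $\alpha=\fn{W_tX}$ and $\beta=\gamma\fn{(I_n-P_1)X}$. The quantity $\ip{X_i}{AX_jB}$ is symmetric in $i,j$, and multiplication from the right commutes with $S$. So \eqref{eq:tri} yields
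\begin{align*}
\ip{S^2X}{\cH(X)}-\ip{SX}{\cH(SX)}&=\sum_{i,j}(\sigma_i^2-\sigma_i\sigma_j)\ip{X_i}{AX_jB}\\
&=\sum_{j=\ell}^{2\ell}(\sigma_{j+1}-\sigma_j)^2\ip{X_{j+1}}{AX_jB}.
\end{align*}
With $\xi_j=(\gamma+\sigma_j^2)\fn{X_j}$, the modulus of the last sum is at most
\[
\frac14\sum_{j=\ell}^{2\ell}\xi_j\xi_{j+1}\le\frac14\sum_{j\ge2}\xi_j^2\le\frac14(\alpha+\beta)^2 .
\]
By \eqref{eq:pos}, $\ip{SX}{\cH(SX)}\ge-\frac\gamma2\ip{W_tX}{(I_n-P_1)X}\ge-\frac12\alpha\beta$. The hypothesis therefore implies
\[
e\alpha\ge\alpha^2-\tfrac12\alpha\beta-\tfrac14(\alpha+\beta)^2=\tfrac34\alpha^2-\alpha\beta-\tfrac14\beta^2 .
\]
If $\alpha>3\beta$, the right-hand side is at least $\alpha^2/3$, and so $\alpha\le3e$.
\end{proof}

As a consequence, the full residual is controlled by the length of the correction, with a constant in which $h$ plays no part.

\begin{lemma}\label{le:res}
If $\Omega$ is good, then $\fn{c(X^{(k+1)})}\le\max\{18\gamma d_k,\epsilon\}$ for every $k$.
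\end{lemma}

\begin{proof}
Write $X=X^{(k+1)}$, $B=B(X)$, $E=P_{2\ell}\nabla F(X)-X\Lambda$ and $e=\max\{\gamma d_k,\epsilon/18\}$. Since $\nabla h(X)=AXB+G\nabla_2\phi$,
\begin{equation}\label{eq:gradF}
\nabla F(X)-X\Lambda=\cH(X)+WX+\big(G\nabla_2\phi+\nabla g(\bar X)-\gamma\bar X\big).
\end{equation}
The columns of the last bracket lie in $\cK_1$, and those of $WX$ lie in $\cK_{2\ell}\cap\cK_1^\perp$. By \eqref{eq:C2},
\[
\ip{WX}{\cH(X)+WX}=\ip{WX}{E}\le e\fn{WX}.
\]
Also $\fn{(I_n-P_1)X}\le d_k$, because $P_1\bar X=\bar X$. Lemma \ref{le:key} with $t=L$ gives $\fn{WX}\le3e$.

By \eqref{eq:tri} and \eqref{eq:top}, the part of the gradient outside the subspace satisfies
\[
\fn{(I_n-P_{2\ell})\nabla F(X)}=\fn{(I_n-P_{2\ell})AX_{2\ell}B}\le L\fn{X_{2\ell}}\le\fn{WX}\le3e .
\]
Furthermore, $\fn{\nabla f(X)-\nabla F(X)}\le(\gamma+\rho_g)d_k+\fn{WX}\le5e$. Thus $R=\nabla f(X)-X\Lambda$ has norm at most $e+3e+5e=9e$. As $\Lambda$ is symmetric, $c(X)=R-XR\zz X$, and so $\fn{c(X)}\le18e$.
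\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds and $\gamma>\rho_g$. With probability at least $1-\delta$, the following holds simultaneously for all initial points and all admissible choices in Algorithm \ref{alg}. For every $K\ge1$ such that $X^{(K)}$ is generated,
\begin{equation}\label{eq:new}
\min_{1\le k\le K}\fn{c(X^{(k)})}\le\max\Big\{\epsilon,\sqrt{\frac{c_3\Delta}{K}}\Big\},\qquad c_3=\frac{648\,\gamma^2}{\gamma-\rho_g},
\end{equation}
and
\begin{equation}\label{eq:every}
\fn{c(X^{(K)})}\le\max\{\epsilon,\ 36\gamma\sqrt p\}.
\end{equation}
If $\epsilon=0$ and the algorithm does not stop, then $\{X^{(k)}\}$ has accumulation points, and each of them is a first-order stationary point of \eqref{eq:P}.
\end{theorem}

\begin{proof}
By Lemma \ref{le:rand}, we may assume that $\Omega$ is good. Lemma \ref{le:desc} gives $\sum_kd_k^2\le2\Delta/(\gamma-\rho_g)$. Hence some $k<K$ has $(18\gamma d_k)^2\le c_3\Delta/K$, and Lemma \ref{le:res} proves \eqref{eq:new}. The same lemma and $d_k\le2\sqrt p$ prove \eqref{eq:every}. In an infinite run with $\epsilon=0$ we have $d_k\to0$, so $c(X^{(k)})\to0$. The last claim follows because $\St$ is compact and $c$ is continuous.
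\end{proof}

\begin{corollary}\label{cor}
Let $\epsilon>0$, $\gamma=\max\{2\rho_g,\epsilon/(36\sqrt p)\}$ and $\bar X^{(k)}=X^{(k)}$. With probability at least $1-\delta$, Algorithm \ref{alg} reaches an $\epsilon$-stationary point within $1+2592\rho_g\Delta/\epsilon^2$ iterations. Each iteration uses one new gradient of $g$. The total number of products with $A$ is
\[
O\Big(\Big(1+\frac{\rho_g\Delta}{\epsilon^2}\Big)\sqrt{\frac L\gamma}\,\log\frac{16nL}{\gamma\delta}\Big),
\]
and the total number of steps on compressed problems is $O(p\widehat L\Delta/\epsilon^2)$. In particular, if $g=0$ and $\epsilon\le L_h\sqrt p$, one iteration suffices, and the number of products is
\begin{equation}\label{eq:half}
O\Big(p^{1/4}\sqrt{\frac{L_h}{\epsilon}}\,\log\frac{2nL_h\sqrt p}{\epsilon\delta}\Big).
\end{equation}
\end{corollary}

\begin{proof}
If $\gamma=\epsilon/(36\sqrt p)$, then $X^{(1)}$ is $\epsilon$-stationary by \eqref{eq:every}. Otherwise $\gamma=2\rho_g$, and \eqref{eq:new} applies with $c_3=2592\rho_g$. An iteration takes $O(\ell)$ products. The number of compressed steps comes from Lemma \ref{le:inner}.
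\end{proof}

The function $h$ still enters \eqref{eq:new} through $\Delta$. This dependence also disappears if a single compressed problem is solved globally.

\begin{theorem}\label{thm:global}
Suppose that $\Omega$ is good and $X^{(1)}$ is a global minimizer of \eqref{eq:sub}. Then $f(X^{(1)})\le\underline f+41\gamma p$.
\end{theorem}

\begin{proof}
For $t\ge\gamma$, let $F_t$ be the model $F$ with $W_t$ in place of $W$. Let $\nu(t)$ be its minimum over all of $\St$, attained at $X$. Then $\nabla F_t(X)=X\Lambda$ with $\Lambda$ symmetric. Formula \eqref{eq:psi} is valid for $F_t$, so $X$ and $\Lambda$ satisfy \eqref{eq:C3}. As in \eqref{eq:gradF}, the columns of $\cH(X)+W_tX$ lie in $\cK_1$.

Let $Q_t$ be the orthogonal projector onto the kernel of $W_t-tI_n$. We claim that
\begin{equation}\label{eq:Qt}
t\fn{Q_tX}\le6\gamma\sqrt p .
\end{equation}
For $t\le L$ this follows from Lemma \ref{le:key} with $e=0$. For $t>L$ we have $Q_t=\Pi_{2\ell+1}$ and
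\[
\ip{WX}{\cH(X)+WX}=-\ip{WX}{(W_t-W)X}\le0 .
\]
The lemma then gives $L\fn{X_{2\ell}}\le\fn{WX}\le3\gamma\sqrt p$. Take the inner product of $\cH(X)+W_tX$ with $X_{2\ell+1}$, and use \eqref{eq:tri} and \eqref{eq:pos}. This yields $(t-\gamma/2)\fn{X_{2\ell+1}}\le L\fn{X_{2\ell}}$, which proves \eqref{eq:Qt}.

Since $W_{2t}-W_t\preceq tQ_t$, we obtain
\[
\nu(2t)\le F_{2t}(X)\le\nu(t)+18\gamma^2p/t .
\]
On $\St$ we have $F_\gamma\le f+2(\gamma+\rho_g)p+\gamma p/2$, so $\nu(\gamma)\le\underline f+5\gamma p$. Summation gives $\nu(2^i\gamma)\le\underline f+41\gamma p$ for all $i\ge0$. By \eqref{eq:Qt}, a cluster point of the corresponding minimizers is feasible for \eqref{eq:sub}. As $F\le F_t$ for $t\ge L$, the optimal value of \eqref{eq:sub} is at most $\underline f+41\gamma p$. Now apply \eqref{eq:major}.
\end{proof}

\begin{remark}
A global minimizer of \eqref{eq:sub} satisfies \eqref{eq:C1}--\eqref{eq:C3}. With this first step, the number of iterations in Corollary \ref{cor} is $O(1+p\rho_g^2/\epsilon^2)$, whatever $A$, $G$ and $\phi$ are. For $g=0$, Theorem \ref{thm:global} is the analogue for all $p$ and $\phi$ of the $\widetilde O(\ell^{-2})$ estimate in \cite{CD}. We do not claim that this global minimizer can be computed efficiently, and Theorem \ref{thm:main} and Corollary \ref{cor} do not use it.
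\end{remark}

\section{Lower bounds on the testing problems}\label{sec:lower}

This section compares \eqref{eq:half} with what other methods can achieve on the class \eqref{eq:test}. The comparison is theoretical; we report no numerical experiments.

\subsection{Comparison with the original correction}

The variant recommended in \cite{WGL} is GPP. Its reduction step projects $X-\tau\nabla f(X)$ onto $\St$, where the analysis takes a fixed $\tau\in(0,1/\rho)$. The order in \eqref{eq:old} is attained by this method already on an eigenvalue problem, so a sharper analysis alone could not improve it.

\begin{proposition}
Let $K\ge1$, $\tau\in(0,1)$ and $\gamma>1$. There are an instance of \eqref{eq:test} with $p=1$, $n=K+1$, $\rho=1$, and an initial point, for which GPP satisfies $\|c(x^{(k)})\|_2\ge1/(5\sqrt K)$ for all $k\le K$.
\end{proposition}

\begin{proof}
Let $f(x)=-\frac12\sum_{j=0}^Ka_jx_j^2$, where $1+\tau a_j=(1+\tau)^{j/K}$, and let $(x_j^{(0)})^2=2^{-K}\binom Kj$. Since $x\zz\nabla f(x)<\gamma$, the correction of \cite{WGL} is the identity. The squared entries of $x^{(k)}$ therefore form a binomial distribution with odds $(1+\tau)^{2k/K}\in[1,4]$. Under this distribution, $j$ has variance at least $4K/25$, and $\|c(x^{(k)})\|_2^2$ is the variance of $a_j$. Finally,
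\[
|a_i-a_j|\ge\frac{\log(1+\tau)}{\tau K}|i-j|\ge\frac{|i-j|}{2K},
\]
so the variance of $a_j$ is at least $1/(25K)$.
\end{proof}

\subsection{Comparison with arbitrary algorithms}

For $f(X)=\frac12\tr(X\zz AX)$, the value and the gradient at a point are determined by one product with $A$. The next theorem therefore covers all first-order methods, even those that make many queries in parallel. The use of a Gaussian matrix and its conditional law follows Simchowitz, El Alaoui and Recht \cite{SER}. Their bounds concern the leading eigenvectors, whereas here every stationary point must be excluded.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $L_h>0$, $T\ge1$, $w\ge p$ and $n\ge Cw^2(T+2)^6$. Consider a randomized algorithm that accesses $A$ only by multiplying it with $T$ adaptively chosen $n\times w$ matrices, and then returns $X\in\St$. There is $A\in\mathbb S^n$ with $\|A\|_2\le L_h$ such that, for $f(X)=\frac12\tr(X\zz AX)$,
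\[
\fn{c(X)}\ge\frac{L_h\sqrt p}{3(T+2)^2}\qquad\text{with probability at least }0.9 .
\]
\end{theorem}

\begin{proof}
By scaling, let $L_h=3$. Draw $A=(\Xi+\Xi\zz)/\sqrt{2n}$ with $\Xi$ standard Gaussian. Since $\|A\|_2\to2$ in probability, $\|A\|_2\le3$ with probability at least $0.95$ when $C$ is large. By averaging, it suffices to prove that the inequality holds with probability at least $0.95$ for each deterministic algorithm.

Treat the output as one more query. Products with vectors in the span of earlier queries are already known. So we may assume that the queries $V_1,\dots,V_{T+1}\in\R^{n\times w}$ form a matrix $V$ with orthonormal columns whose range contains that of $X$. Let $Q_i$ project onto the orthogonal complement of $V_1,\dots,V_{i-1}$, and put
\[
Z_i=Q_iAV_i,\qquad Z=[Z_1,\dots,Z_{T+1}].
\]
For $j<i$ we have $V_j\zz AV_i=Z_j\zz V_i$. Hence
\begin{equation}\label{eq:AV}
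AV=Z+VR,\qquad R^{T+1}=0,
\end{equation}
where $R$ is the strictly upper block triangular part of $Z\zz V$.

The law of $A$ is orthogonally invariant, and its entries on and above the diagonal are independent. By induction on $i$, given the first $i-1$ answers, $Q_iAQ_i$ has the law of $Q_iA'Q_i$ for an independent copy $A'$ of $A$. Conditionally, therefore, $Z_i$ has the law of $V_iS_i+n^{-1/2}Q_{i+1}\Xi_i$. Here $S_i\in\mathbb S^w$ has centered Gaussian entries of variance at most $2/n$, and $\Xi_i$ is an independent standard Gaussian matrix. It follows that every entry of $Z\zz Z-I$ and of $Z\zz V-R$ has second moment $O(1/n)$. By Markov's inequality, with probability at least $0.95$,
\[
\|Z\zz Z-I\|_2\le\kappa,\qquad\|Z\zz V-R\|_2\le\kappa,\qquad\kappa=O\big(C^{-1/2}(T+2)^{-2}\big).
\]

Let $v$ be a unit eigenvector of $X\zz AX$ with eigenvalue $\lambda$. Write $Xv=Vy$, so that $\|y\|_2=1$ and $c(X)v=(A-\lambda I_n)Vy$. We have $\|R\|_2\le1+O(\kappa)$, and \eqref{eq:AV} gives $|\lambda|\le2+O(\kappa)$ and
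\[
Z\zz c(X)v=(I-\lambda R+R^2)y+O(\kappa).
\]
Let $U_j$ denote the Chebyshev polynomials of the second kind. As $R^{T+1}=0$, their generating function gives
\[
(I-\lambda R+R^2)^{-1}=\sum_{j=0}^TU_j(\lambda/2)R^j .
\]
Since $|U_j(\lambda/2)|\le(j+1)(1+O(\sqrt\kappa))^j$, this inverse has norm at most $\frac34(T+2)^2$ when $C$ is large. Thus
\[
1\le\tfrac34(T+2)^2\big((1+\kappa)\|c(X)v\|_2+O(\kappa)\big),
\]
and so $\|c(X)v\|_2\ge(T+2)^{-2}$ when $C$ is large. Summing the squares over an orthonormal eigenbasis of $X\zz AX$ finishes the proof.
\end{proof}

\begin{remark}
An $\epsilon$-stationary point thus requires $T\ge p^{1/4}\sqrt{L_h/(3\epsilon)}-2$ products. For $w=p$ the dimension needed is polynomial in $p$ and $L_h/\epsilon$. Hence \eqref{eq:half} is optimal in $\epsilon$, $L_h$ and $p$ up to its logarithm.
\end{remark}

\section{Conclusion}\label{sec:concl}

The correction step of \cite{WGL} works in the range of one iterate, and its proximal parameter has to dominate the whole Hessian. In a Krylov subspace with a graded penalty, the parameter has to dominate only the curvature of $g$. The reason is that an inequality for the multipliers, which local descent can enforce inside the subspace, also controls the directions outside it. On the testing problems of \cite{WGL} this lowers the number of products with the large matrix from order $\epsilon^{-2}$ to the optimal order $\epsilon^{-1/2}$, up to a logarithm.

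We have not shown that the term $\sqrt{L_h\rho_g}\,\Delta\epsilon^{-2}$ is optimal when $g\ne0$. The proof of \eqref{eq:pos} also uses that $h$ contains a single large matrix, so objectives with several such matrices, as in joint diagonalization, need a different argument.

\end{document}
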